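# THE EXACT RATE OF STOCHASTIC APPROXIMATION AT A JUMP

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Suppose that the response to an experiment at level $x$ lies within $C$ of a given constant $\alpha$. Suppose that its expected value is at most $\alpha-\delta$ to the left of an unknown point $\theta\in[0,1]$ and at least $\alpha+\delta$ to the right of it. The constants $C,\delta$ are known and the number $n$ of experiments is fixed in advance. We find the exact geometric rate at which the minimax mean square error in estimating $\theta$ tends to zero. We also find, for every $R>0$, the exact exponent of the minimax probability of an error greater than $e^{-nR}$. The second result determines the reliability function of the binary symmetric channel with noiseless feedback at all positive rates, and shows that it can be attained by comparisons alone.

**2. Introduction.** Let $Y(x)$ be the response at level $x$ and $M(x)$ its expected value. We assume that for known constants $0<\delta<C$ and some $\theta\in[0,1]$,

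$$\Pr[\,|Y(x)-\alpha|\le C\,]=1\quad\text{for all }x, \tag{1}$$

$$M(x)\le\alpha-\delta\quad(x<\theta),\qquad M(x)\ge\alpha+\delta\quad(x>\theta). \tag{2}$$

Nothing else is assumed about the distribution of $Y(x)$. These are the hypotheses of the first theorem of Robbins and Monro (*Ann. Math. Statist.* 22, 1951), with the bound on the response centered at $\alpha$. They proved that the mean square error of their recursion tends to zero, and left aside the question of efficiency. Our object is to find how well any procedure can do.

A *procedure* chooses $n$ levels one after another, possibly with randomization, and then gives an estimate $\hat\theta$. Put

$$b_n=\inf\sup E(\hat\theta-\theta)^2,\qquad P_n(R)=\inf\sup\Pr[\,|\hat\theta-\theta|>e^{-nR}\,], \tag{3}$$

where the infimum is over procedures and the supremum is over all $\theta$ and all response distributions satisfying (1) and (2). Let $p=(C-\delta)/2C$, $q=1-p$, and

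$$\gamma(\rho)=2^{-\rho}\big(p^{1/(1+\rho)}+q^{1/(1+\rho)}\big)^{1+\rho},\qquad \gamma_*=p^{1/3}q^{2/3}+p^{2/3}q^{1/3}. \tag{4}$$

As $\rho$ increases from $0$ to $\infty$, $\gamma(\rho)$ decreases strictly from $1$ to $2\sqrt{pq}<\gamma_*$. Hence there is one $\rho_*$ with $\gamma(\rho_*)=\gamma_*$. Define

$$\mathcal E(R)=\max_{0\le\rho\le\rho_*}\,[-\log\gamma(\rho)-\rho R]. \tag{5}$$

We shall prove that

$$\lim_{n\to\infty}-\frac1n\log P_n(R)=\mathcal E(R),\qquad \lim_{n\to\infty}b_n^{1/n}=\frac{(p^{1/3}+q^{1/3})^3}{4}. \tag{6}$$

It has long been known that geometric convergence is possible. Burnashev and Zigangirov (*Problems Inform. Transmission* 10, 1974) modified the bisection method of Horstein (*IEEE Trans. Inform. Theory* 9, 1963), and located one of $N$ cells with error probability at most $N\gamma(1)^n$. Later work includes that of Waeber, Frazier and Henderson (*SIAM J. Control Optim.* 51, 2013) on the mean absolute error, Gretta and Price (*ICALP*, 2024) on the leading term in the number of observations, and Yu, Banerjee and Ritov (arXiv:2508.17591) on regression functions with and without a jump.

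The closest work concerns transmission with feedback, in which arbitrary yes-or-no questions are allowed. That no exponent can exceed (5) follows from the sphere-packing bound (Dobrushin, *Theory Probab. Appl.* 7, 1962), the three-message bound of Berlekamp (thesis, M.I.T., 1964), and the straight-line argument of Shannon, Gallager and Berlekamp (*Information and Control* 10, 1967). We include a short proof. Zigangirov (*Problems Inform. Transmission* 6, 1970) attained (5) at rate zero and above a certain critical rate, and Burnashev (*ibid.* 24, 1988) improved the bounds. To our knowledge the exponent has remained unknown on an interval of low positive rates, even with arbitrary questions, and the limit of $b_n^{1/n}$ has not been found before.

The use of a fractional power of the posterior distribution is due to Zigangirov. That device needs a question which divides the resulting weights evenly, and it loses when a few positions carry most of the weight. We add a large but bounded convex penalty which holds the weights nearly fixed in just that event. The penalty costs only a constant factor in the probability of error. Regularized maxima of this general kind are familiar in online learning.

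**3. The probability of error.** We first pass to a finite problem. Cover $[0,1]$ by $N\ge2$ consecutive cells of length $1/(N-1)$, the first beginning at a point chosen uniformly in $[-1/(N-1),0]$. With probability one $\theta$ is interior to a cell, whose number $i$ we call the *position*. To ask *question* $k$, $0\le k\le N$, we observe $Y$ at the boundary point which has $k$ cells on its left. We record the *answer* $z=1$ with probability $\frac12+(Y-\alpha)/2C$, and otherwise $z=0$. By (2), this answers "Is $i\le k$?" with probability of error at most $p$.

Now reverse each answer independently with a small probability $p_0>0$. The probability of error then lies between $p_0$ and $p+p_0(1-2p)$. The quantities (4) are continuous in $p$, so in proving upper bounds for (3) we may suppose that it lies in $[p_0,p]$. We allow it to depend on the position, the question, and all earlier questions and answers.

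For a given loss function this is a finite zero-sum game. A pure strategy of Nature consists of a position and a choice of $p_0$ or $p$ for every history and question. A mixed strategy determines a prior distribution and, for each position, conditional probabilities of error in $[p_0,p]$. The minimax theorem therefore gives

LEMMA 1. *Suppose that an experimenter who knows the prior distribution and the conditional probabilities of error can always keep the expected loss below a certain bound. Then there is a randomized strategy which respects the same bound for every position and all admissible probabilities of error.*

By continuity we need consider only priors with positive weights.

Fix $\rho\ge0$ and $0<\epsilon\le\frac13$, and put $\Lambda=\log(1/p_0)$ and $A=5\Lambda^2/\epsilon^3$. Let $L=(L_1,\dots,L_N)$ be a positive vector. For a probability vector $s$ write $F_k=s_1+\dots+s_k$ and $h(s)=-\sum s_j\log s_j$, and define

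$$Q(s)=\sum_{j=1}^N\frac{s_j^2}{3-F_{j-1}^2-F_j^2},\qquad G(s)=\sum_{j=1}^N s_j\log L_j+(1+\rho)h(s)-AQ(s), \tag{7}$$

$$\Phi_i(L)=\exp\max\{G(s):s_i\le\tfrac13\},\qquad \Phi(L)=\min_i\Phi_i(L). \tag{8}$$

The function $\Phi$ is increasing and homogeneous of degree one. We have $0\le Q\le1$, and for $a>0$ the maximum of $\sum s_j\log L_j+ah(s)$ is $a\log\sum L_j^{1/a}$. Taking $s_i=0$ for the lower bound, we obtain

$$e^{-A}\Big(\sum L_j-\max L_j\Big)\le\Phi(L)\le\Big(\sum L_j^{1/(1+\rho)}\Big)^{1+\rho}\le N^\rho\sum L_j. \tag{9}$$

The $j$th term of $Q$ is the maximum over $a$ of the convex quadratic function $2as_j-a^2(3-F_{j-1}^2-F_j^2)$, and the maximizing $a$ is at least $s_j/3$. Hence $Q$ is convex, and for any other probability vector $s'$,

$$Q(s')-Q(s)-\nabla Q(s)\cdot(s'-s)\ge\sum_j\frac{s_j^2}{9}\big[(F'_{j-1}-F_{j-1})^2+(F'_j-F_j)^2\big]. \tag{10}$$

In particular $G$ is strictly concave.

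Choose an index $i$ attaining the minimum in (8) and call it the *guess*. From now on $s$ denotes the corresponding maximizer. Its components, which we call the *weights*, are positive because $h$ has infinite slope at the boundary. We call $k$ a *rigid cut* if $s_k\ge\epsilon$ or $s_{k+1}\ge\epsilon$.

If $s_i<\frac13$, then $s$ is the unique unrestricted maximizer of $G$. No weight $s_j$ can then exceed $\frac13$, since otherwise $\Phi_j<\Phi_i$. If $s_i=\frac13$, then $i-1$ and $i$ are rigid cuts, and one of $F_{i-1},F_i$ lies in $[\frac13,\frac23]$.

Next let each $L_j$ be multiplied by a number $w_j\in[p_0,1]$, and call the result $Lw$. Denote the right side of (10) by $Q_2(s')$. The optimality of $s$ shows that whenever $s'_i\le\frac13$,

$$G(s')\le G(s)-(1+\rho)\sum s'_j\log(s'_j/s_j)-AQ_2(s').$$

Since $\Phi(Lw)\le\Phi_i(Lw)$, it follows that

$$\log\frac{\Phi(Lw)}{\Phi(L)}\le\max_{s'}\Big[\sum s'_j\log w_j-(1+\rho)\sum s'_j\log\frac{s'_j}{s_j}-AQ_2(s')\Big]. \tag{11}$$

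Divide the indices into intervals $I$ by at most two cuts. Let $s(I)$ be the weight of $I$, and $w_I$ the $s$-weighted average of $w$ over $I$. Dropping $Q_2$ from (11) and using Jensen's inequality, we get

$$\frac{\Phi(Lw)}{\Phi(L)}\le\Big(\sum_I s(I)\,w_I^{1/(1+\rho)}\Big)^{1+\rho}. \tag{12}$$

Suppose now that the cuts are rigid. By the log-sum inequality and $\rho\ge0$, the first two terms in (11) together are at most $\sum_I s'(I)\log w_I$. The whole bracket is therefore at most

$$\sum_I s(I)\log w_I+\sum_{\text{cuts }k}\Big[\Lambda|F'_k-F_k|-\frac{A\epsilon^2}{9}(F'_k-F_k)^2\Big].$$

Each term of the last sum is at most $9\Lambda^2/(4A\epsilon^2)<\epsilon/2$. Hence

$$\frac{\Phi(Lw)}{\Phi(L)}\le e^{\epsilon}\prod_I w_I^{\,s(I)}. \tag{13}$$

We have thus obtained

LEMMA 2. *Either there is a rigid cut $k$ with $\frac13\le F_k\le\frac23$, or no weight exceeds $\frac13$. The inequality* (12) *holds for any division by at most two cuts, and* (13) *holds if the cuts are rigid.*

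To apply this, let $L_j$ be the joint probability of position $j$ and the answers so far received. An answer $z$ to question $k$ multiplies $L_j$ by its conditional probability $w_j(z)$. Say that a distribution $U$ on $\{0,1\}$ is of *left type* if $q\le U(1)\le1-p_0$, and that $V$ is of *right type* if $p_0\le V(1)\le p$. Any average of the $w_j$ with $j\le k$ is of left type, and any average of those with $j>k$ is of right type.

For $0\le\beta\le1$ and $0\le F\le1$ write

$$\Psi_{\beta,F}(u,v)=(Fu^\beta+(1-F)v^\beta)^{1/\beta},\qquad\Psi_{0,F}(u,v)=u^Fv^{1-F}.$$

These means increase with $\beta$. They are concave and homogeneous in $(u,v)$, hence superadditive. If $U,V$ are of left and right type, there is an affine map of $[0,1]$ into itself taking $U(1)$ to $q$ and $V(1)$ to $p$. This map defines a stochastic matrix, and superadditivity gives

$$\sum_z\Psi_{\beta,F}(U(z),V(z))\le\Psi_{\beta,F}(q,p)+\Psi_{\beta,F}(p,q). \tag{14}$$

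The procedure is as follows. If there is a rigid cut $k$ with $\frac13\le F_k\le\frac23$, ask question $k$. By (13) and (14),

$$\sum_z\Phi(Lw(z))\le e^\epsilon\big(q^{F_k}p^{1-F_k}+p^{F_k}q^{1-F_k}\big)\Phi(L)\le e^\epsilon\gamma_*\Phi(L).$$

Otherwise ask the question $k$ for which $F_{k-1}<\frac12\le F_k$. Since $s_k\le\frac13$, one of $F_{k-1},F_k$ lies in $[\frac13,\frac23]$. That cut is not rigid, so $s_k<\epsilon$. Thus $|F_k-\frac12|<\epsilon$, and by (12) and (14),

$$\sum_z\Phi(Lw(z))\le(1+2\epsilon)^{1+\rho}\gamma(\rho)\Phi(L).$$

After $n$ questions choose a position with the largest $L_j$. The probability of error is the sum of $\sum L_j-\max L_j$ over all sequences of answers. Using (9) at the beginning and at the end, and then Lemma 1, we arrive at

LEMMA 3. *For every $\rho\ge0$ and $0<\epsilon\le\frac13$ there is a randomized strategy which, for every position and all error probabilities in $[p_0,p]$, finds the position with probability of error at most*

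$$e^AN^\rho\big[e^{2(1+\rho)\epsilon}\max(\gamma(\rho),\gamma_*)\big]^n. \tag{15}$$

*The constant $A$ does not depend on $N$ or $n$.*

For the converse, let the $N$ positions be equally likely and let each answer be wrong independently with probability exactly $p$. We allow arbitrary questions of the form "Is $i$ in the set $S$?" It suffices to consider nonrandomized strategies.

Consider first three positions. For each question we designate a *favored* answer. We favor the answer which agrees with at least two positions, until some position has been contradicted by $\lceil n/3\rceil$ favored answers. Thereafter we disregard that position. We favor an answer agreeing with both the others if there is one, and if not, the answer contradicting the one which has been contradicted less often.

These two positions together are contradicted at most $n-\lceil n/3\rceil\le2\lceil n/3\rceil$ times. Neither count can pass $\lceil n/3\rceil$ unless both have reached it. Thus two positions are each contradicted at most $\lceil n/3\rceil$ times; this is Berlekamp's argument.

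Let $\Pi$ be the law under which each answer is independently the favored one with probability $\pi=p^{1/3}q^{2/3}/\gamma_*>\frac12$. Let $\Pi_i$ be the law of the answers under position $i$. Under $\Pi$, the increments of $\log(\Pi_i/\Pi)$ are bounded. Their conditional mean is a constant $a_0$ when the favored answer agrees with $i$, and a constant $a_1<a_0$ when it does not. Moreover

$$\frac{2a_0+a_1}{3}=\pi\log\frac{p^{1/3}q^{2/3}}{\pi}+(1-\pi)\log\frac{p^{2/3}q^{1/3}}{1-\pi}=\log\gamma_*.$$

By Chebyshev's inequality there is a constant $c_0$, depending only on $p$, such that with $\Pi$-probability at least $\frac12$ two of the three ratios $\Pi_i/\Pi$ are at least $\gamma_*^ne^{-c_0\sqrt n}$. Summing over all sequences of answers gives

$$\sum(\text{second largest of }\Pi_1,\Pi_2,\Pi_3)\ge\tfrac12\gamma_*^ne^{-c_0\sqrt n}. \tag{16}$$

Now let $N$ be arbitrary. After $m\le n$ answers, arrange the joint probabilities in the order $L_{(1)}\ge L_{(2)}\ge\cdots$ and group the positions in consecutive triples. Apply (16) to each triple and the remaining $n-m$ questions. Since $\sum_jL_{(3j)}\ge\frac13\sum_{j\ge3}L_{(j)}$, the probability of error is at least

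$$\tfrac16\gamma_*^{\,n-m}e^{-c_0\sqrt n}\sum_{\text{first }m\text{ answers}}\ \sum_{j\ge3}L_{(j)}. \tag{17}$$

There are $N\binom mk$ pairs consisting of a position and a sequence of $m$ answers of which exactly $k$ are wrong for that position. At most $2^{m+1}$ pairs are omitted from the double sum in (17). That sum is therefore at least

$$\tfrac12\tbinom mk p^kq^{m-k}\qquad\text{provided}\quad N\tbinom mk\ge2^{m+2}. \tag{18}$$

Put $\tau_\rho=p^{1/(1+\rho)}/(p^{1/(1+\rho)}+q^{1/(1+\rho)})$ and $R_\rho=\log2-h(\tau_\rho,1-\tau_\rho)$. Then $R_\rho$ decreases continuously with $\rho$. For $k=\lfloor\tau_\rho m\rfloor$, Stirling's formula gives

$$\tbinom mk2^{-m}=e^{-mR_\rho+o(m)},\qquad\tbinom mkp^kq^{m-k}=\gamma(\rho)^me^{m\rho R_\rho+o(m)}.$$

Suppose that $n^{-1}\log N\to R>0$. Take $\rho=0$ if $R\ge R_0$, take $\rho=\rho_*$ if $R\le R_{\rho_*}$, and otherwise take $\rho$ such that $R_\rho=R$. We can satisfy the condition in (18) with $m/n\to\min(1,R/R_\rho)$. In each of the three cases, (17) is then at least $\gamma(\rho)^ne^{n\rho R-o(n)}$. This establishes

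LEMMA 4. *If $n^{-1}\log N\to R>0$ and the answers are wrong independently with probability $p$, every strategy of $n$ arbitrary questions has average probability of error at least $e^{-n\mathcal E(R)-o(n)}$.*

Return to (3). Apply Lemma 3 with $N=\lceil e^{nR}\rceil+1$ and the maximizing $\rho$ in (5), and let first $\epsilon$ and then $p_0$ tend to zero. This gives $P_n(R)\le e^{-n\mathcal E(R)+o(n)}$.

In the other direction, let $\theta$ range over $\lfloor e^{nR}/3\rfloor$ points spaced $3e^{-nR}$ apart, and let

$$Y(x)=\alpha\pm C,\qquad\Pr[Y(x)=\alpha+C]=\begin{cases}p,&x<\theta,\\ q,&x\ge\theta.\end{cases} \tag{19}$$

Conditions (1) and (2) hold, and an estimate within $e^{-nR}$ of $\theta$ identifies the point. Lemma 4 applies, and we have

THEOREM 1. *For the problem defined by* (1)–(3) *and every $R>0$,*

$$\lim_{n\to\infty}-n^{-1}\log P_n(R)=\mathcal E(R).$$

**4. The mean square error.** The lower bound for $b_n$ follows the argument used by Arıkan for guessing moments (*IEEE Trans. Inform. Theory* 42, 1996). Let $\theta$ be uniform on $[0,1]$, let the responses be given by (19), and let $L(\theta)$ be the likelihood. The two possible responses to an experiment multiply $(\int L^{1/3}d\theta)^3$ by $\Psi_{1/3,F}(q,p)$ and $\Psi_{1/3,F}(p,q)$, for some $F$. By convexity of the cube these factors have sum at least $\gamma(2)$. Thus the sum of $(\int L^{1/3})^3$ over all sequences of responses is at least $\gamma(2)^n$.

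With $\omega=\gamma(2)^n$, Hölder's inequality gives

$$\Big(\int_0^1L^{1/3}\Big)^3\le\int_0^1L\,[(\theta-\hat\theta)^2+\omega^2]\,d\theta\cdot\Big(\int_0^1\frac{d\theta}{\sqrt{(\theta-\hat\theta)^2+\omega^2}}\Big)^2.$$

The last factor is $O(n^2)$. Summing, we find that

$$\liminf b_n^{1/n}\ge\gamma(2). \tag{20}$$

The upper bound does not follow from Theorem 1, because one procedure must now guard against errors of all sizes at once. We use a copy of $\Phi$, with $\rho=2$, for each scale.

Let $N=B^D$. Divide the positions into $B$ equal consecutive blocks, each of these into $B$ blocks, and so on for $D$ generations. Write $L(I)$ for the sum of $L_j$ over a block $I$. Let $I_0$ be the set of all positions, and let $I_j$ be a child of $I_{j-1}$ with largest $L$. Our estimate will be a point of the cell $I_D$.

Let $\varphi_j$ be the value of $\Phi$ at the vector of the $B$ numbers $L(I)$, where $I$ runs over the children of $I_{j-1}$. By (9),

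$$e^{-A}\big(L(I_{j-1})-L(I_j)\big)\le\varphi_j\le B^2L(I_0). \tag{21}$$

Put $\eta=\epsilon p_0e^{-A}$. Choose $0<\kappa\le1$ with $\kappa\Lambda^2\le8\epsilon$, and then $K>1$ so large that

$$\eta^{-\kappa}/(K^\kappa-1)\le\kappa\epsilon p_0^\kappa. \tag{22}$$

These constants do not depend on $B$, $D$ or $n$. Define

$$\omega_j=(KB^2)^{-j}\varphi_j,\qquad\Omega=\Big(\sum_{j=1}^D\omega_j^\kappa\Big)^{1/\kappa}. \tag{23}$$

Initially $\omega_j\le K^{-j}$, so that $\Omega\le1$. We shall find a question for which the new values $\Omega'(z)$ satisfy

$$\Omega'(0)+\Omega'(1)\le e^{7\epsilon/p_0}\gamma(2)\,\Omega. \tag{24}$$

Let $m$ be the first $j$ for which $\varphi_1+\dots+\varphi_j\ge\eta L(I_0)$, or let $m=D$ if there is none. For $j<m$, (21) gives

$$L(I_j)\ge(1-\epsilon p_0)L(I_0). \tag{25}$$

It follows that one further answer cannot change $I_1,\dots,I_{m-1}$. It follows also that in generation $j<m$ the guess is $I_j$ and its weight is $\frac13$. For otherwise we could compare with the unit vector at $I_j$ in (7), and obtain $\varphi_j\ge e^{-A}L(I_j)>\eta L(I_0)$.

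For $j\le m$ let $\Delta_j(z)\in[p_0,1]$ be the factor by which the answer $z$ multiplies $\varphi_j$. Put

$$\Omega_m=\Big(\sum_{j\le m}\omega_j^\kappa\Big)^{1/\kappa},\qquad\lambda_j=(\omega_j/\Omega_m)^\kappa.$$

If $m<D$, then $\Omega_m\ge\sum_{j\le m}\omega_j\ge(KB^2)^{-m}\eta L(I_0)$. By (21), the new value of $\omega_j$ for $j>m$ is then at most $K^{m-j}\Omega_m/\eta$. Using (22), and then Hoeffding's lemma for the numbers $\log\Delta_j\in[-\Lambda,0]$, we obtain in every case

$$\Omega'(z)\le e^\epsilon\Omega_m\Big(\sum_{j\le m}\lambda_j\Delta_j(z)^\kappa\Big)^{1/\kappa}\le e^{2\epsilon}\Omega\prod_{j\le m}\Delta_j(z)^{\lambda_j}. \tag{26}$$

We shall ask a question at one of the $B+1$ boundaries of the children of $I_{m-1}$. Let $T(z)$ be the $L$-weighted average of the answer probabilities over $I_{m-1}$. By (25), the corresponding average over $I_j$, $j<m$, is at most $e^\epsilon T(z)$.

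Apply (13) in each generation $j<m$, with cuts on the two sides of $I_j$. Combine factors of the same type by the inequality of the arithmetic and geometric means. The result is

$$\prod_{j\le m}\Delta_j(z)^{\lambda_j}\le e^{2\epsilon}\,U(z)^\ell\,V(z)^r\,T(z)^\mu\,\Delta_m(z)^\lambda, \tag{27}$$

where $U$ is of left type, $V$ is of right type, and

$$\lambda=\lambda_m,\qquad\mu=(1-\lambda)/3,\qquad\ell+r=2\mu.$$

Here $\ell$ is the sum over $j<m$ of $\lambda_j$ times the weight to the left of $I_j$, and $r$ is the corresponding sum on the right. They do not depend on the question. The assertions of Lemma 2 are symmetric between left and right, so we may suppose that $d=\ell-r\ge0$.

Write $t=\frac12\log(q/p)$ and $c=\log\cosh(t/3)$, so that $\gamma(2)=2\sqrt{pq}\,e^{3c}$. The function $\log\cosh\sqrt x$ is increasing and concave, and vanishes at $0$. Hence

$$\log\cosh at\le\max(9a^2,1)\,c,\qquad\log\frac{\cosh t}{\cosh\nu t}\le9(1-\nu^2)c\quad(|\nu|\le1). \tag{28}$$

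Suppose first that $\ell\ge\frac29$. Ask the question at the left end of $I_{m-1}$. Then $T$ is of right type, and by (12) $\Delta_m$ is bounded by a distribution of right type. Since $\ell\le\frac23$, we have $|1-2\ell|\le\frac59$. By (14) and (28), the sum of (27) over $z$ is at most

$$e^{2\epsilon}\cdot2\sqrt{pq}\,\cosh((1-2\ell)t)\le e^{2\epsilon}\gamma(2).$$

This gives (24).

Suppose from now on that $\ell<\frac29$. Then $\mu<\frac29$ and $\lambda>\frac13>d$. Define $\iota(\beta,F)$ and $\xi_0(\beta,F)$ by

$$\Psi_{\beta,F}(q,p)/\Psi_{\beta,F}(p,q)=e^{2t\iota(\beta,F)},\qquad\xi_0(\beta,F)=d+\lambda\,\iota(\beta,F).$$

The function $\iota$ is continuous and increases with $F$ from $-1$ to $1$. Also $\iota(\beta,\frac12)=0$ and $\iota(0,F)=2F-1$.

We claim that the question can be so chosen that

$$\Delta_m(z)\le e^{3\epsilon/p_0}\,\Psi_{\beta,F}(U'(z),V'(z)), \tag{29}$$

with $U',V'$ of left and right type, $0\le\beta\le\frac13$, and either

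$$\text{(a)}\quad\xi_0(\beta,F)=0,\qquad\text{or}\qquad\text{(b)}\quad\beta=0\ \text{ and }\ |\xi_0(0,F)|\le d+\lambda/3.$$

Let $s$ and $F_k$ refer to generation $m$. If there is a rigid cut with $\frac13\le F_k\le\frac23$, we use it, and (13) gives (b). Otherwise no weight exceeds $\frac13$. Let $b\in(0,\frac12]$ solve $\xi_0(\frac13,b)=0$, and use the cut $k$ for which $F_{k-1}<b\le F_k$.

If $s_k<\epsilon$, then (12) gives (29) with $\beta=\frac13$ and $F=b$, which is case (a).

If $s_k\ge\epsilon$, then $k-1$ and $k$ are rigid, so neither $F_{k-1}$ nor $F_k$ lies in $[\frac13,\frac23]$. Since $F_{k-1}<\frac12$ and $s_k\le\frac13$, this forces $F_k<\frac13$. By (13), inequality (29) holds with $F=F_k$ and every $\beta$. Moreover $\xi_0(\frac13,F_k)\ge0$ and $\xi_0(0,F_k)\le d$. If $\xi_0(0,F_k)\ge0$ we have (b), and otherwise an intermediate value of $\beta$ gives (a). The claim is proved.

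By (26), (27) and (29), it remains to show that

$$\Gamma=\Gamma_0+\Gamma_1\le\gamma(2),\qquad\Gamma_z=U(z)^\ell V(z)^rT(z)^\mu\,\Psi_{\beta,F}(U'(z),V'(z))^\lambda. \tag{30}$$

Consider first the case

$$U(1)=U'(1)=q,\qquad V(1)=V'(1)=p,\qquad p\le T(1)\le q. \tag{31}$$

Write $T(1)/T(0)=e^{2\nu t}$, so that $|\nu|\le1$, and put $\xi=\xi_0+\mu\nu$. Then $\Gamma_1/\Gamma_0=e^{2\xi t}$, and

$$\log\frac{\Gamma}{2\sqrt{pq}}=\mu\log\frac{\cosh t}{\cosh\nu t}+\lambda\sigma+\log\cosh\xi t,\qquad e^{2\sigma}=\frac{\Psi_{\beta,F}(q,p)\Psi_{\beta,F}(p,q)}{pq}. \tag{32}$$

Here $\sigma=0$ if $\beta=0$. In general $\sigma\le3c$, as is seen by raising $\beta$ to $\frac13$ and using the inequality of the means.

In case (a), convexity gives $\log\cosh\xi t\le\mu\log\cosh\nu t$. The right side of (32) is therefore at most $\mu\log\cosh t+3\lambda c\le(9\mu+3\lambda)c=3c$, as required.

In case (b), by (28) it suffices to have

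$$9\mu(1-\nu^2)+\max(9\xi^2,1)\le3.$$

Since $9\mu+1\le3$, we need only prove $\mu(1-\nu^2)+\xi^2\le\frac13$. Put $x=|\nu|$. From $d\le\min(2\mu,\frac49-2\mu)$ we have

$$|\xi|\le\bar\xi=\min\big(\tfrac13+\mu(1+x),\ \tfrac79-\mu(3-x)\big).$$

The function $\mu(1-x^2)+\bar\xi^{\,2}$ is convex in $\mu$ on each of $[0,\frac19]$ and $[\frac19,\frac29]$. Its values at $\mu=0,\frac19,\frac29$ are

$$\frac19,\qquad\frac{25+8x(1-x)}{81},\qquad\frac{2(1-x^2)}{9}+\frac{(1+2x)^2}{81}.$$

None of these exceeds $\frac13$ for $0\le x\le1$. Thus (30) holds under (31).

To remove (31), note that the exponents in (30) have sum one. Hence $\Gamma$ is a concave function of the five numbers $U(1),U'(1),V(1),V'(1),T(1)$. Compare the actual values with the point (31) at which $T(1)$ is replaced by the nearest number in $[p,q]$. It is enough to show that at this point the derivative of $\Gamma$ toward the actual value of each variable is nonpositive.

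For an increase of $U(1)$, or of $T(1)$ from $q$, the derivative is a nonnegative multiple of $\Gamma_1/q-\Gamma_0/p$. This is nonpositive because $|\xi|\le1$. For an increase of $U'(1)$ the derivative is a nonnegative multiple of

$$\exp\{2t[\xi+\beta-1-\beta\,\iota(\beta,F)]\}-1.$$

This is nonpositive if $|\xi|+2\beta\le1$. That condition holds in case (b) because $\beta=0$, and in case (a) because $|\xi|\le\mu$ and $\beta\le\frac13$. Decreases of $V(1)$ and $V'(1)$, and of $T(1)$ from $p$, are treated symmetrically. This proves (30), and with it (24).

Finally, take the loss to be $B^{-2j}$, where $j$ is the last generation in which the true position and the estimate belong to the same block. The squared error is at most four times this loss. By (21) and (23),

$$\sum_{j=1}^DB^{-2(j-1)}\big(L(I_{j-1})-L(I_j)\big)\le e^AB^2K^D\,\Omega.$$

Sum over all sequences of answers, and use (24) and Lemma 1. We obtain

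$$b_n\le4B^{-2D}+4e^AB^2K^D\big(e^{7\epsilon/p_0}\gamma(2)\big)^n.$$

Let $D$ be the least integer with $B^{-2D}\le\gamma(2)^n$. Then

$$\limsup b_n^{1/n}\le e^{7\epsilon/p_0}\,\gamma(2)^{1-\log K/(2\log B)}.$$

Let $B\to\infty$, then $\epsilon\to0$, and then $p_0\to0$. Together with (20) this yields

THEOREM 2. *For the problem defined by* (1)–(3),

$$\lim_{n\to\infty}b_n^{1/n}=\tfrac14\big(p^{1/3}+q^{1/3}\big)^3.$$

For example, suppose that the responses are $0$ or $1$ and $\alpha=\frac12$. If the probability of a response is at most $0.1$ below $\theta$ and at least $0.9$ above it, the best possible mean square error is $(0.7305\ldots)^{n+o(n)}$.

**5. Transmission with feedback.** Suppose that one of $N$ equally likely messages is to be sent by $n$ binary symbols, each of which is reversed independently with probability $p$. The sender learns each received symbol before sending the next. A code is then exactly a strategy of $n$ questions of the form "Is the message in $S$?"

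Lemma 4 applies to every such code. Lemma 3, with $p_0=p$, supplies codes in which every $S$ is an initial segment. For the uniform prior, the rule preceding Lemma 3 gives the code directly, without randomization. We therefore have

THEOREM 3. *Let $0<p<\frac12$ and $R>0$. The least average probability of error for $\lceil e^{nR}\rceil$ messages, sent in exactly $n$ uses of a binary symmetric channel with crossover probability $p$ and noiseless feedback, is $e^{-n\mathcal E(R)+o(n)}$. The same is true if the questions are restricted to comparisons. In particular,*

$$\mathcal E(R)=-\log\big(p^{1/3}q^{2/3}+p^{2/3}q^{1/3}\big)-\rho_*R\qquad\text{for }0<R\le R_{\rho_*},$$

*and above $R_{\rho_*}$ the exponent is the sphere-packing exponent.*

The corresponding problem with a bounded fraction of deliberately false answers was settled by Berlekamp (1964), Schalkwijk (*IEEE Trans. Inform. Theory* 17, 1971) and Zigangirov (*Problems Inform. Transmission* 12, 1976). Theorem 3 shows that with independent errors the solution has the same form, a curve joined to its tangent.

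Our procedures depend on $n$, $C$ and $\delta$, and in Theorem 1 also on $R$. Their distribution-free form comes from the minimax theorem, and no claim is made that they are cheap to compute. The symmetry of (1) and (2) about $\alpha$ is used in the proofs, and we have not determined the exact exponents without it.
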